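# Put It to a Vote: Optimal Noise Balls and Exact Convergence for Stochastic TMLE

Claude

*Autonomous unpublished manuscript*

## Abstract

Targeted minimum loss-based estimation (TMLE) removes plug-in bias by repeatedly fitting a $d$-dimensional fluctuation. Li, Wang and Gan proved that, when each fit uses a mini-batch of size $B$, the long-run average targeting gap is $O(\sqrt{d\log B/B})$. They left open whether a fully stochastic procedure can converge exactly. We determine how small this noise ball can be under their assumptions, which involve neither convexity nor curvature. We introduce voting TMLE, in which one part of the mini-batch proposes a fluctuation and the other part votes on it. With the same batch size and one fit per iteration, its radius is $O(d\log(eB/d)/B)$, at most a constant times the square of the earlier bound. This radius is optimal, including the logarithm, among rules that use only the loss increments of the current mini-batch. We also find the optimal gap at finite horizons, which shows that the full gain requires an exponentially long run. Finally, carrying one proposal and a vote count between iterations removes the noise ball. For every fixed $B\ge1$, the gap of the last iterate then tends to zero almost surely, and the expected average gap decays polynomially.

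## 1 Introduction

TMLE [2, 3] turns a flexible initial estimate of a distribution into a plug-in estimator suitable for inference on a low-dimensional target. Each iteration places a parametric submodel through the current fit and minimizes the empirical loss along it. The submodel's score spans the efficient influence function (EIF), so a fit that cannot be improved solves the empirical EIF equation.

Every such minimization reads the whole dataset. Stochastic TMLE (STMLE), due to Li, Wang and Gan [1], uses a fresh mini-batch instead. Their main theorem bounds the long-run average of the *targeting gap*, the loss reduction that one full-sample step could still achieve. The bound decays roughly as $B^{-1/2}$ and does not improve with more iterations. They therefore finish with full-sample steps, and list exact convergence of a fully stochastic procedure as open [1, Appendix B.3].

Since $B$ observations estimate a mean to accuracy $B^{-1/2}$, this radius looks unavoidable. Is it? We show that the true limit is of order $B^{-1}\log B$ when each mini-batch is forgotten after use, and zero once a little memory is allowed.

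**Table 1:** Worst-case long-run gap under sampling with replacement, for $B\ge d$, with the loss bound, Lipschitz constant and diameter of order one.

| Procedure | Stored besides the fit | Long-run gap | Reference |
|---|---|---|---|
| STMLE | Nothing | $O(\sqrt{d\log(eB)/B})$ | [1] |
| STMLE | Nothing | $\Theta(\sqrt{d/B})$ | Proposition 2.4 |
| VTMLE | Nothing | $O(d\log(eB/d)/B)$ | Corollary 3.2 |
| Any memoryless rule | Nothing | $\Omega(d\log(eB/d)/B)$ | Theorem 3.4 |
| V$^+$TMLE | One vector and counters | $0$ | Theorem 4.1 |

**Technical Challenges.** Rates of order $1/B$ usually come from curvature, and none is assumed here. The submodel may change arbitrarily after any move, so small steps need not average out noise. A move also need not be reversible, which prevents the use of detailed balance. For the lower bound, the usual indistinguishability arguments are insufficient, because a rule can wait for very rare and very informative mini-batches and can change its behavior over time.

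**Our Contributions.** We first identify the exact order of the radius of STMLE, which shows that a polynomial improvement needs a different update. We then give such an update, voting TMLE (VTMLE), together with a lower bound that matches it in the batch size, dimension, horizon and loss scales. Lastly, we give a variant, V$^+$TMLE, which answers the open question for the gap criterion of [1] with no additional regularity assumption.

### 1.1 Related Work

The closest result is Theorem 3.1 of [1], whose criterion and telescoping argument we retain. Full-sample targeting is analyzed in [4, 5]. Other routes to scalable targeted learning use a fixed survey subsample [6] or a data stream [7]. Stochastic proximal and model-based methods [8, 9] also solve sampled subproblems, but their guarantees rely on weak convexity of a fixed objective.

The devices in our algorithms are classical. Accepting a candidate after a run of random comparisons is the basis of the stochastic ruler method of Yan and Mukai [10] and the stochastic comparison method of Gong, Ho and Zhai [11]. Both treat finite search spaces with growing test lengths. Validating local moves on fresh data goes back at least to Greiner [12], and V$^+$TMLE combines that idea with random search [13]. Hellman and Cover [14] showed that a learner with finite memory should act only on extreme evidence, and their likelihood-ratio viewpoint motivates our lower bound. Cover [15] showed that time-varying rules can escape such limits in hypothesis testing, so we treat those rules explicitly. To our knowledge, the optimal radius and its dependence on the horizon are new.

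## 2 Stochastic TMLE Revisited

**Setup and Notation.** The data $O_1,\dots,O_n$ are fixed, and probabilities refer to the algorithm's randomness. A fit $Q$ has loss $\mathcal L(Q)(o)$ and full-sample loss $F(Q)=n^{-1}\sum_i\mathcal L(Q)(O_i)$. Its submodel is $\{Q(\epsilon):\epsilon\in\mathcal E\}$, where $0\in\mathcal E\subset\mathbb R^d$ and $Q(0)=Q$. We suppress the nuisance fit from the notation. Define the *increment curves*, their mean and the gap by

$$
g_i^Q(\epsilon)=\mathcal L(Q(\epsilon))(O_i)-\mathcal L(Q)(O_i),\qquad
f^Q=\frac1n\sum_{i=1}^n g_i^Q,\qquad
\Delta(Q)=-\min_{\mathcal E}f^Q .
$$

For iterates $Q_0,Q_1,\dots$, write $\overline\Delta_T=T^{-1}\sum_{k<T}\Delta(Q_k)$. All maps and tie-breaking rules are taken to be measurable. The letters $c,C$ denote positive universal constants.

Mini-batches are independent and drawn uniformly with replacement. Appendix B.1 adapts our procedures to sampling without replacement.

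**Regularity Conditions.** We use Assumptions 2.3–2.5 of [1]. Since we compare different algorithms, we read them as holding at every fit reachable from $Q_0$ by finitely many fluctuations.

**Assumption 2.1 (Boundedness).** $|\mathcal L(Q)(o)|\le L_{\max}$.

**Assumption 2.2 (Compactness).** $\mathcal E$ is compact, with diameter at most $R$.

**Assumption 2.3 (Lipschitzness).** Each map $\epsilon\mapsto\mathcal L(Q(\epsilon))(o)$ is $L$-Lipschitz.

Let $H=F(Q_0)-\inf F\le2L_{\max}$, where the infimum runs over reachable fits. Put

$$
A=\min\{LR,2L_{\max}\},\qquad \kappa=LR/A,\qquad \bar d=d\log(e\kappa),\qquad
\lambda(s)=\bar d+d\log(s/\bar d)\quad(s\ge\bar d).
$$

Then $|g_i^Q|\le A$. Since $1+\log x\le\min\{x,2\sqrt x\}$ for $x\ge1$, we also have

$$
\bar d\le\lambda(s)\le\min\{s,\,2\sqrt{\bar ds}\}.\tag{1}
$$

When $LR\le2L_{\max}$, these quantities are simply $A=LR$, $\bar d=d$ and $\lambda(s)=d\log(es/d)$.

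**Algorithm Overview.** STMLE sets $Q_{k+1}=Q_k(\epsilon_k)$, where $\epsilon_k$ minimizes the average of the $B$ sampled increment curves. For sampling with replacement, Theorem 3.1 of [1] states that

$$
\limsup_{T\to\infty}\mathbb E\overline\Delta_T\le
\beta_B:=\frac{2L_{\max}}{\sqrt B}\left(3+\sqrt{2\log2+2d\log\Big(1+\frac{LR\sqrt B}{L_{\max}}\Big)}\right).\tag{2}
$$

Chaining, which [1] uses for sampling without replacement, removes the $\log B$. The resulting order cannot be improved for this algorithm.

**Proposition 2.4 (Radius of STMLE).** *STMLE satisfies $\mathbb E\overline\Delta_T\le H/T+32A\sqrt{\bar d/B}$. If $B\ge\bar d$, there is an instance of Assumptions 2.1–2.3 on which $\mathbb E\Delta(Q_k)\ge cA\sqrt{\bar d/B}$ for every $k$.*

## 3 Voting TMLE Algorithm

A mini-batch cannot reliably detect a gain much smaller than $B^{-1/2}$. A long-run average does not require reliable detection, however. It is enough that good moves be accepted much more often than bad ones, even if both are accepted rarely.

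Fix $r>0$ and a maximal subset of $\mathcal E$ whose points are more than $r$ apart. Intersecting $\mathcal E$ with the closed $r$-balls around these points gives $M\le(1+2R/r)^d$ compact *$r$-cells* that cover $\mathcal E$.

> **Algorithm 1: Voting TMLE (VTMLE)**
>
> **Input:** $Q_0$, cell radius $r$, and integers $1\le b<B$ and $b/2<t\le b$.
>
> For $k=0,1,\dots$:
> 1. Draw a mini-batch of size $B$ and a uniformly random $r$-cell.
> 2. Let $\hat\epsilon$ minimize over that cell the loss on the first $B-b$ observations.
> 3. Each remaining observation $i$ independently votes yes with probability $\frac12\big(1-g_i^{Q_k}(\hat\epsilon)/A\big)$.
> 4. If at least $t$ vote yes, set $Q_{k+1}=Q_k(\hat\epsilon)$. Otherwise set $Q_{k+1}=Q_k$.

An iteration costs one constrained mini-batch fit and $b$ increment evaluations. To see the mechanism, take $t=b$. A proposal with full-sample gain $Ax$ is then accepted with probability exactly $2^{-b}(1+x)^b$. Near zero, this probability changes by a constant factor when $x$ changes by only $1/b$.

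### 3.1 Convergence

**Theorem 3.1 (Ergodic Convergence).** *Suppose Assumptions 2.1–2.3 hold. Let $\theta=2t/b-1$, assume $b\theta^2\ge2\log M$, and put*

$$
\varrho=35Lr\sqrt{\frac d{B-b}}+\frac{A(2\log M+1)}{b\theta}.
$$

*Then VTMLE satisfies, for every $T\ge1$,*

$$
\mathbb E\overline\Delta_T\le\varrho+\frac{4e^{b\theta^2}H}{T}.\tag{3}
$$

*Moreover, $\limsup_T\overline\Delta_T\le\varrho$ almost surely.*

**Corollary 3.2 (Quadratic Improvement).** *Let $B\ge576\bar d$, $t=b=\lfloor B/2\rfloor$ and $r=(A/L)\sqrt{\bar d/B}$. Then*

$$
\limsup_{T\to\infty}\mathbb E\overline\Delta_T\le\frac{65A\lambda(B)}B\le\frac{33\,\beta_B^2}{L_{\max}},\tag{4}
$$

*and the same bounds hold almost surely for $\limsup_T\overline\Delta_T$.*

In units of $L_{\max}$, the new radius is thus at most a constant times the square of (2). For $\bar d\le B<576\bar d$, STMLE already has radius $O(A\lambda(B)/B)$ by Proposition 2.4.

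### 3.2 Optimality: Radius Versus Horizon

The transient term in (3) grows exponentially as the vote becomes stricter. We now show that this trade-off is forced.

**Definition 3.3 (Memoryless Rule).** A memoryless rule sets $Q_{k+1}=Q_k(\epsilon_k)$, where the conditional law of $\epsilon_k$ depends only on $k$ and the $B$ increment curves of the current mini-batch. The rule may be designed with knowledge of $\mathcal E$, $n$, the horizon and all constants in the assumptions.

This class contains STMLE, the coordinate-sampled variant in [1], and VTMLE. It also contains damped, proximal and stochastic gradient updates with arbitrary deterministic step-size schedules.

Let $\mathfrak R(B,T)$ be the infimum over memoryless rules of the supremum of $\mathbb E\overline\Delta_T$ over all instances with parameters $d,L,R,L_{\max}$. Define $\mathfrak R(B,\infty)$ in the same way using $\limsup_T\mathbb E\overline\Delta_T$.

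**Theorem 3.4 (Minimax Gap).** *Let $B\ge\bar d$, $T\in\{1,2,\dots,\infty\}$ and $s=\min\{B,\ \bar d+\log T\}$. If $T\ge(BL_{\max}/A)^2$, then*

$$
c\,\frac{A\lambda(s)}{\sqrt{Bs}}\ \le\ \mathfrak R(B,T)\ \le\ C\,\frac{A\lambda(s)}{\sqrt{Bs}}.\tag{5}
$$

*The lower bound holds for every $T$. In particular, $\mathfrak R(B,\infty)\asymp A\lambda(B)/B$.*

Within the stated range of horizons there are three regimes. STMLE is optimal while $\log T=O(\bar d)$. After that, stricter votes improve on it. The improvement stops when $\log T$ reaches order $B$, at the radius in (4). In particular, no step-size schedule gives exact convergence under these assumptions alone.

## 4 Algorithmic Variants

Theorem 3.4 shows that exact convergence requires leaving the memoryless class. It suffices to let one vote continue over several mini-batches.

### 4.1 V$^+$TMLE: Carrying the Tally

> **Algorithm 2: V$^+$TMLE**
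>
> **Input:** $Q_0$, any batch size $B\ge1$, and $\gamma=2/(d+1)$.
>
> For rounds $j=1,2,\dots$, put $m_j=\lceil j^\gamma\rceil$, $b_j=Bm_j$ and $\theta_j=2\sqrt{\log(j+1)/b_j}$.
> 1. Draw an integer $\ell\ge0$ with probability $w_\ell=1/((\ell+1)(\ell+2))$, and then a uniformly random $2^{-\ell}R$-cell. Fit $\hat\epsilon$ in that cell on one mini-batch.
> 2. Collect votes on $\hat\epsilon$, as in Algorithm 1, from $m_j$ further mini-batches. Keep only the number of yes votes.
> 3. Apply the fluctuation $\hat\epsilon$ if that number is at least $b_j(1+\theta_j)/2$.

We count **every mini-batch as one iteration**, so $T$ iterations draw $BT$ observations, as in STMLE. No observation is retained between iterations.

**Theorem 4.1 (Exact Convergence).** *Under Assumptions 2.1–2.3, V$^+$TMLE satisfies $\Delta(Q_k)\to0$ almost surely. For every $T\ge1$,*

$$
\mathbb E\overline\Delta_T\le C\Big(LR\sqrt{d/B}+(H+A)\log^2(eT)\Big)\,T^{-1/(d+3)}.
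$$

Appendix B.2 gives a condition under which the empirical EIF residual also tends to zero.

### 4.2 Convex Submodels: A Dimension-Free Rate

Suppose in addition that $\mathcal E$ and all increment curves are convex. Set $\gamma=2$ and replace Step 1 by $b_j$ projected stochastic subgradient steps in $\epsilon$, with step size $R/(L\sqrt{b_j})$ and the fit held fixed. These steps use one observation each, and hence $m_j$ mini-batches in total. Propose the average of their iterates.

**Theorem 4.2.** *This variant satisfies $\Delta(Q_k)\to0$ almost surely, and*

$$
\mathbb E\overline\Delta_T\le C\Big(H+A+LR\sqrt{\log(eT)/B}\Big)\,T^{-1/3}.
$$

## 5 Conclusion & Future Work

For bounded Lipschitz losses with constants of order one, the noise ball of STMLE has radius of order $\sqrt{d/B}$. The best memoryless rule has radius of order $d\log(eB/d)/B$, and a running tally reduces the radius to zero. We have not determined the optimal rate under a given positive memory budget, and we do not claim that the exponent in Theorem 4.1 is sharp. The optimal memoryless radius for convex nonsmooth submodels also remains open.

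# Appendix

Appendix A collects three tools, and Appendix B discusses scope. Appendices C–F prove the results in the order stated.

## A Technical Background

**Lemma A.1 (Mini-batch Fits).** *Let $\hat\epsilon$ minimize the average of $m$ independently sampled increment curves over a set $\mathcal C$. Then $\mathbb Ef^Q(\hat\epsilon)-\min_{\mathcal C}f^Q$ is at most $35Lr\sqrt{d/m}$ if $\mathcal C$ is an $r$-cell, and at most $32A\sqrt{\bar d/m}$ if $\mathcal C=\mathcal E$.*

*Proof.* Let $\hat f$ be the sampled average. Comparing $\hat\epsilon$ with a fixed minimizer of $f^Q$ on $\mathcal C$ bounds the expected excess by $\mathbb E\sup_{\mathcal C}(f^Q-\hat f)$.

We use Dudley's inequality [16, Corollary 13.2]. Let $X$ be a centered process with continuous paths on a compact metric space, and suppose $\log\mathbb Ee^{z(X_u-X_v)}\le z^2\sigma(u,v)^2/2$ for all $z$, where $\sigma$ is the metric. Then $\mathbb E\sup X\le12\int_0^\infty\sqrt{\log N(v)}\,dv$, where $N(v)$ is the largest size of a $v$-separated set.

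By Hoeffding's lemma, this applies to $\sqrt m(f^Q-\hat f)$ with $\sigma(\epsilon,\epsilon')=\min\{L\|\epsilon-\epsilon'\|,2A\}$. If $\mathcal C$ has diameter at most $D$, a volume comparison bounds the excess by

$$
12\sqrt{\frac dm}\int_0^{\min\{LD,2A\}}\sqrt{\log(1+2LD/v)}\,dv .
$$

By Jensen's inequality, the integral is at most $2Lr\sqrt{1+\log3}$ when $D=2r$, and at most $2A\sqrt{1+\log(2\kappa)}$ when $D=R$. Both claims follow. ∎

**Lemma A.2 (Votes).** *For integers $b/2<t\le b$, let $\theta=2t/b-1$ and $p(x)=\mathbb P\{\mathrm{Bin}(b,\frac{1+x}2)\ge t\}$. Then $p$ is nondecreasing on $[-1,1]$, and:*

1. *$p(x)\le p(0)e^{b\theta x}$ for $-1\le x\le0$;*
2. *$p(x)\ge p(0)e^{b\theta x/2}$ for $0\le x\le\theta$;*
3. *$p(0)\ge\frac14e^{-b\theta^2}$.*

*Proof.* Monotonicity follows by coupling. For $v\ge t$ and $-1<x<\theta$,

$$
\frac{\mathrm d}{\mathrm dx}\log\big[(1+x)^v(1-x)^{b-v}\big]=\frac{2v-b-bx}{1-x^2}\ge b(\theta-x).
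$$

Since $p$ is a positive combination of these terms, $(\log p)'\ge b(\theta-x)$. Integrating gives the first two claims, with the endpoints covered by continuity.

A binomial law with integer mean has that mean as its median [17], so $p(\theta)\ge1/2$. The likelihood ratio of the votes at $x=\theta$ against $x=0$ has second moment $(1+\theta^2)^b$ under $x=0$. Cauchy–Schwarz therefore gives $1/4\le p(0)(1+\theta^2)^b$, which implies the third claim. ∎

We will choose thresholds by rounding. If $0<\theta_0\le1$ and $t=\lceil b(1+\theta_0)/2\rceil$, then $\theta_0\le\theta\le\theta_0+2/b$, so

$$
b\theta_0^2\le b\theta^2\le2b\theta_0^2+8.\tag{6}
$$

**Lemma A.3 (A Search Set).** *Let $a=10^{-7}A$ and $0<\rho\le1$. There are disjoint closed balls $K_0,\dots,K_M$, with $K_0$ centered at $0$ and $M\ge(e^{12}\kappa/\rho)^d$, whose union $\mathcal E$ has diameter at most $R$ and has the following property. A function on $\mathcal E$ is $L$-Lipschitz if it vanishes on $K_0$, is constant on each ball, is bounded in absolute value by $4a$, and has values on $K_1,\dots,K_M$ that differ by at most $2a\rho$.*

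*Proof.* Put $r=2a\rho/L\le R/8$. Take a ball of radius $R/8$ whose center has norm $R/2$, and choose a maximal $2r$-separated subset of it. That subset is a $2r$-cover, so its size is at least $(R/(16r))^d\ge(e^{12}\kappa/\rho)^d$.

Place balls of radius $r/2$ at these points and at $0$. Their union has diameter at most $5R/8+r\le R$. The balls $K_1,\dots,K_M$ are at distance at least $r$ from each other and at least $R/4$ from $K_0$. The Lipschitz property follows from $Lr=2a\rho$ and $LR/4\ge4a$. ∎

## B Extra Discussions

### B.1 Sampling Without Replacement

A uniformly random subset of size $B$ can simulate $B$ independent uniform indices. First order the subset randomly. After $u$ distinct indices have been used, repeat a uniformly chosen one of them with probability $u/n$, and otherwise take the next unused index. Given the previous outputs, each index has probability $1/n$. With this preprocessing, all our upper bounds hold under sampling without replacement. They do not gain the finite-population factor of [1].

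### B.2 From the Gap to the EIF Equation

Suppose $0$ is interior to $\mathcal E$ and differentiability at $0$ is uniform over reachable fits, in the sense that

$$
f^Q(\epsilon)\le\langle\nabla f^Q(0),\epsilon\rangle+\|\epsilon\|\,\omega(\|\epsilon\|),\qquad\omega(0+)=0 .
$$

A step of small length $u$ against the gradient gives $\|\nabla f^Q(0)\|\le\Delta(Q)/u+\omega(u)$. Hence $\Delta(Q_k)\to0$ forces the empirical score to zero. If the EIF equals a uniformly bounded matrix times the score, the empirical EIF residual tends to zero as well.

### B.3 Limitations

Like (2), our results concern optimization on a fixed dataset. We do not prove convergence of the fits themselves or statistical efficiency, and we report no experiments. At polynomial horizons, the gain of VTMLE over STMLE is at most logarithmic, so Section 4 is the relevant route to high accuracy.

The lower bounds use synthetic instances with very large $n$, a disconnected search set and locally constant curves. These instances also satisfy the differentiability and interior-minimizer assumption of [1], but their scores vanish. They show what the regularity assumptions alone can guarantee, and a particular estimand may permit more. Rules that inspect raw observations, absolute loss values or the structure of the fit lie outside Definition 3.3.

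## C Proof of Proposition 2.4

By Lemma A.1,

$$
\mathbb E[F(Q_k)-F(Q_{k+1})\mid Q_k]\ge\Delta(Q_k)-32A\sqrt{\bar d/B}.
$$

Summing over $k<T$ proves the upper bound.

For the lower bound, apply Lemma A.3 with $\rho=1$, so that $M\ge e^{\bar d+11}$. Put $\theta_0=\sqrt{\bar d/(2B)}$ and choose a rational $\tau\in[\theta_0/4,\theta_0/2]$. An observation is a vector of independent signs $V_1,\dots,V_M$, with $\mathbb EV_1=-\tau$ and all other means zero. This law has rational probabilities, so it is exactly the empirical law of some finite dataset.

The fits are $1,\dots,M$. Fit $m$ has loss $aV_m$, and $Q_0=2$. A fluctuation in $K_m$, $m\ge1$, leads to fit $m$, while one in $K_0$ leaves the fit unchanged. The assumptions hold by Lemma A.3. Every fit other than $1$ has gap $a\tau$.

STMLE selects a coordinate with the most negative signs in the batch. Let $t=\lceil B(1+\theta_0)/2\rceil$. By Lemma A.2 and (6), each coordinate $m\ne1$ has at least $t$ negative signs with probability at least $e^{-\bar d-8}/4$. By independence, some such coordinate does so with probability at least $1-e^{-1}$.

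By Hoeffding's inequality, coordinate $1$ does so with probability at most $e^{-B\theta_0^2/8}\le e^{-1/16}$. Whatever the current fit, the next one therefore differs from $1$ with probability at least $(1-e^{-1})(1-e^{-1/16})$. Since $a\tau\ge cA\sqrt{\bar d/B}$, the claim follows. ∎

## D Proof of Theorem 3.1 and Corollary 3.2

Condition on the history $\mathcal F_k$ before iteration $k$, and let $X=-f^{Q_k}(\hat\epsilon)/A\in[-1,1]$. The voting observations are independent of the proposal. Given $\hat\epsilon$, the votes are therefore independent Bernoulli variables with mean $(1+X)/2$. With $p$ as in Lemma A.2,

$$
\mathbb E[F(Q_k)-F(Q_{k+1})\mid\mathcal F_k]=A\,\mathbb E[Xp(X)\mid\mathcal F_k].\tag{7}
$$

Set $x_0=2\log M/(b\theta)$, which is at most $\theta$ by hypothesis. For $x\ge x_0$, Lemma A.2 gives $p(x)\ge p(x_0)\ge Mp(0)$. For $x<0$, it gives

$$
|x|p(x)\le p(0)|x|e^{-b\theta|x|}\le\frac{p(0)}{b\theta}.
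$$

Since also $xp(x)\ge0$ on $[0,x_0]$, we obtain for all $x\in[-1,1]$

$$
xp(x)\ge p(0)\Big[M(x-x_0)_+-\frac1{b\theta}\Big].\tag{8}
$$

Fix a cell containing a minimizer of $f^{Q_k}$ over $\mathcal E$. It is selected with probability $1/M$. Conditionally on its selection, Lemma A.1 shows that $AX$ has mean at least $\Delta(Q_k)-35Lr\sqrt{d/(B-b)}$. Hence

$$
AM\,\mathbb E[(X-x_0)_+\mid\mathcal F_k]\ge\Delta(Q_k)-35Lr\sqrt{\frac d{B-b}}-Ax_0 .
$$

Combining this with (7) and (8) gives

$$
\mathbb E[F(Q_k)-F(Q_{k+1})\mid\mathcal F_k]\ge p(0)\big(\Delta(Q_k)-\varrho\big).\tag{9}
$$

Taking expectations and summing yields $\mathbb E\overline\Delta_T\le\varrho+H/(p(0)T)$. The third part of Lemma A.2 now gives (3).

The differences between $F(Q_k)-F(Q_{k+1})$ and their conditional means are bounded martingale differences, so their averages tend to zero almost surely. Also $(F(Q_0)-F(Q_T))/T\to0$. Averaging (9) proves the almost sure statement.

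For the corollary, note that if $s\ge\bar d$ and $r=(A/L)\sqrt{\bar d/s}$, then by (1),

$$
\log M\le d\log\Big(3\kappa\sqrt{s/\bar d}\Big)\le2\lambda(s)\le4\sqrt{\bar ds}.\tag{10}
$$

Take $s=B$ and $\theta=1$. Since $B\ge576\bar d$, we have $2\log M\le B/3\le b$, so the theorem applies. It gives

$$
\varrho\le\frac{35\sqrt2\,A\bar d}B+\frac{3A(4\lambda(B)+1)}B\le\frac{65A\lambda(B)}B .
$$

It remains to compare this with (2). Put $y=A/(2L_{\max})\le1$. Using $\lambda(B)\le d\log(e\kappa B)$ and then concavity of the logarithm,

$$
y\lambda(B)\le2dy\log(1+2\kappa\sqrt B)\le2d\log(1+2y\kappa\sqrt B)=2d\log\Big(1+\frac{LR\sqrt B}{L_{\max}}\Big).
$$

By (2), the right side is at most $B\beta_B^2/(4L_{\max}^2)$. Thus $A\lambda(B)/B\le\beta_B^2/(2L_{\max})$, which completes (4). ∎

## E Proof of Theorem 3.4

Throughout this section, $\lambda=\lambda(s)$.

### E.1 Upper Bound

The condition on $T$ gives $H/\sqrt T\le2A/B\le2A\lambda/\sqrt{Bs}$. If $s\le4096\bar d$, then $\sqrt{\bar d/B}\le64\lambda/\sqrt{Bs}$, and STMLE suffices by Proposition 2.4.

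Otherwise use VTMLE with

$$
b=\lfloor B/2\rfloor,\qquad\theta_0=\sqrt{\frac s{8b}},\qquad t=\Big\lceil\frac{b(1+\theta_0)}2\Big\rceil,\qquad r=\frac AL\sqrt{\frac{\bar d}s}.
$$

By (6) and (10), $2\log M\le s/8\le b\theta^2\le s/4+8$, so Theorem 3.1 applies. Since $b\theta\ge\sqrt{Bs/24}$, its radius satisfies $\varrho\le CA\lambda/\sqrt{Bs}$.

For finite $T$, we have $\log T\ge s-\bar d\ge s/2$. The transient term in (3) is therefore at most $4e^8H/\sqrt T$, which is of the required order. For $T=\infty$, that term disappears.

### E.2 Lower Bound

We construct $2M$ instances, each with only one fit of small gap. We then show that a rule which often enters that fit must also often leave it, in at least one of two related instances.

**Step 1: Three kinds of increment laws.** Let $\rho=1/\lceil(s/\bar d)^{1/4}\rceil$, and take $a,K_0,\dots,K_M$ from Lemma A.3. Then

$$
\log M\ge\max\{12,\lambda/4\}.\tag{11}
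$$

Choose a rational $\delta$ with

$$
\frac{\lambda}{500\sqrt{Bs}}\le\delta\le\frac{\lambda}{250\sqrt{Bs}} .
$$

From $\rho^{-2}\le4\sqrt{s/\bar d}$, inequality (1) and $s\le B$, we get

$$
\frac{B\delta^2}{\rho^2}\le\frac{8\lambda}{250^2},\qquad\frac\delta\rho\le\frac1{80}.\tag{12}
$$

For a sign vector $z=(U,V_1,\dots,V_M)$, put $G_m(z)=a(U+\rho V_m)$. For $1\le j\le M$, the table below defines laws with independent coordinates. In each row, $\mathbb EV_m=0$ for $m\ne j$. The law $\Lambda_0$ does not depend on $j$.

| Law | $\mathbb EU$ | $\mathbb EV_j$ | $\mathbb EG_j$ | $\mathbb EG_m$, $m\ne j$ |
|---|---|---|---|---|
| $\Lambda_0$ | $2\delta$ | $0$ | $2a\delta$ | $2a\delta$ |
| $\Pi_j$ | $2\delta$ | $-3\delta/\rho$ | $-a\delta$ | $2a\delta$ |
| $\Lambda_j$ | $8\delta$ | $-6\delta/\rho$ | $2a\delta$ | $8a\delta$ |

**Step 2: The instances.** An instance is a pair $(j,\Lambda)$ with $\Lambda\in\{\Lambda_0,\Lambda_j\}$. Its observations are pairs $(z,z')$, and its dataset has empirical law exactly $\Pi_j\otimes\Lambda$. All probabilities are rational, so one finite $n$ serves for all $2M$ instances.

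Start at $Q_0=\top$. A fluctuation in $K_0$ leaves the fit unchanged. The losses and the other transitions are as follows.

| Fit | Loss at $(z,z')$ | Result of a fluctuation in $K_m$, $m\ge1$ |
|---|---|---|
| $\top$ | $0$ | $\bot$ if $m=j$, otherwise $S_m$ |
| $\bot$ | $G_j(z)$ | $S'_m$ |
| $S_i$, $i\ne j$ | $G_i(z)$ | $\top$ |
| $S'_i$, $1\le i\le M$ | $G_j(z)+G_i(z')$ | $\top$ |

All losses are bounded in absolute value by $4a\le L_{\max}$, and every increment curve meets the conditions of Lemma A.3. So Assumptions 2.1–2.3 hold.

We have $F(\top)=0$ and $F(\bot)=-a\delta$, while every other fit has full-sample loss at least $a\delta$. Consequently,

$$
\Delta(Q)\ge a\delta\qquad\text{for every }Q\ne\bot.\tag{13}
$$

At both $\top$ and $\bot$, an increment curve is zero on $K_0$ and equals $G_m$ of a sign vector on $K_m$. That vector has law $\Pi_j$ at $\top$ and law $\Lambda$ at $\bot$.

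**Step 3: A likelihood inequality.** Put $h=3\delta/\rho$. For a single sign vector,

$$
\frac{\Pi_j(z)}{\sqrt{\Lambda_0(z)\Lambda_j(z)}}
=\sqrt{\frac{1+2\delta U}{1+8\delta U}}\cdot\frac{1-hV_j}{\sqrt{1-2hV_j}}
\le\exp(-3\delta U+32\delta^2+h^2).
$$

For the first factor we used $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$. For the second we used that its square equals $1+h^2/(1-2hV_j)\le1+2h^2$. Both steps are justified by (12).

Now take a batch of $B$ vectors. On the event $\sum_{i\le B}U_i\ge-4\sqrt{Bs}$, the logarithm of the product of these ratios is at most

$$
12\delta\sqrt{Bs}+\frac{41B\delta^2}{\rho^2}\le\Big(\frac{12}{250}+\frac{328}{250^2}\Big)\lambda\le\frac\lambda{16}\le\frac14\log M .
$$

Let $\eta$ be the probability of the complementary event under $\Pi_j^{\otimes B}$. If $s=B$, then $\eta=0$. Otherwise $s\ge1+\log T$, and Hoeffding's inequality gives $\eta\le e^{-8s}\le e^{-8}/T$. In either case, $k\eta\le e^{-8}$ for all $k<T$.

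Fix a memoryless rule. Let $q_u(P,m)$ be its probability of choosing a point of $K_m$ at time $u$, when the curves are generated by independent sign vectors of law $P$. This is the expectation under $P^{\otimes B}$ of a $[0,1]$-valued function that does not depend on $P$. The likelihood bound and Cauchy–Schwarz therefore give

$$
q_u(\Pi_j,j)\le M^{1/4}\sqrt{q_u(\Lambda_0,j)\,q_u(\Lambda_j,j)}+\eta .\tag{14}
$$

**Step 4: Looking backward in time.** Let $e_u(\Lambda)=\sum_{m\ge1}q_u(\Lambda,m)\le1$ be the probability of leaving $\bot$ at time $u$. In instance $(j,\Lambda)$, put $y_u=\mathbb P(Q_u=\bot)$. The fit $\bot$ can be entered only from $\top$ through $K_j$, so

$$
y_0=0,\qquad y_{u+1}\le(1-e_u(\Lambda))\,y_u+q_u(\Pi_j,j).\tag{15}
$$

Fix $k<T$. Let $\tau(\Lambda)$ be the largest $\tau\ge0$ for which $\sum_{\tau\le u<k}e_u(\Lambda)\ge1$, and set $\tau(\Lambda)=0$ if there is none. In both cases,

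$$
\sum_{\tau(\Lambda)\le u<k}e_u(\Lambda)\le2 .\tag{16}
$$

Iterate (15) from time $\tau(\Lambda)$. The initial mass is either zero or is multiplied by at most $e^{-1}$. Thus

$$
y_k\le e^{-1}+\sum_{\tau(\Lambda)\le u<k}q_u(\Pi_j,j).
$$

For each $j$, select whichever of $\Lambda_0,\Lambda_j$ has the larger value of $\tau$. Its time window is contained in both windows. Put $c_j=\sum_{\tau(\Lambda_0)\le u<k}q_u(\Lambda_0,j)$, so that $\sum_jc_j\le2$ by (16). By (14), Cauchy–Schwarz over $u$, and (16) for $\Lambda_j$, the selected instance satisfies

$$
y_k\le e^{-1}+M^{1/4}\sqrt{2c_j}+e^{-8}.
$$

By Jensen's inequality and (11), the average of the right side over $j$ is at most

$$
e^{-1}+2M^{-1/4}+e^{-8}\le e^{-1}+2e^{-3}+e^{-8}<\tfrac12 .
$$

Bounding $y_k$ by $1$ in the other $M$ instances, we find that its average over all $2M$ instances is at most $3/4$. By (13), the average of $\mathbb E\Delta(Q_k)$ over the instances is at least $a\delta/4$.

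This holds for every $k<T$ with the same finite family of instances. For finite $T$, some member therefore has $\mathbb E\overline\Delta_T\ge a\delta/4$. For $T=\infty$, some member satisfies that inequality at infinitely many horizons. Since $a\delta/4\ge cA\lambda/\sqrt{Bs}$, the proof is complete. ∎

## F Proof of Theorems 4.1 and 4.2

**A common inequality.** Let $Q^{(j)}$ be the fit during round $j$. Write $\Delta_j=\Delta(Q^{(j)})$, and let $AX_j$ be the full-sample gain of that round's proposal. Let $p_j(x)$ be the acceptance probability given $X_j=x$.

Hoeffding's inequality gives $p_j(x)\le(j+1)^{-2}$ for $x\le0$, and $p_j(x)\ge1-(j+1)^{-2}\ge3/4$ for $x\ge2\theta_j$. Hence, on $[-1,1]$,

$$
xp_j(x)\ge\tfrac34(x-2\theta_j)_+-(j+1)^{-2}.
$$

Suppose there are constants $\pi>0$ and $\xi_j\ge0$ with the following property. Given the past, the proposal step of round $j$ has an event of probability at least $\pi$, conditionally on which $AX_j$ has mean at least $\Delta_j-\xi_j$. As in (7), and by Jensen's inequality, the conditional expected decrease of $F$ in that round is at least

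$$
\tfrac34\pi(\Delta_j-\xi_j-2A\theta_j)_+-A(j+1)^{-2}.
$$

Summing over rounds yields

$$
\sum_{j\ge1}\mathbb E(\Delta_j-\xi_j-2A\theta_j)_+\le\frac{4(H+A)}{3\pi}.\tag{17}
$$

The positive parts are therefore summable almost surely. Since $\theta_j\to0$, we conclude that almost surely

$$
\limsup_j\Delta_j\le\limsup_j\xi_j.\tag{18}
$$

In both algorithms, round $j$ uses between $j^\gamma$ and $3j^\gamma$ mini-batches, and $0<\gamma\le2$. If the $T$th mini-batch falls in round $J$, then $J\le T$ and $J^{1+\gamma}/24\le T\le3J^{1+\gamma}$. Weighting the rounds by their lengths, and using (17) and $\theta_j\le2j^{-\gamma/2}\sqrt{\log(j+1)/B}$, we obtain

$$
\mathbb E\overline\Delta_T\le\frac3T\sum_{j\le J}j^\gamma\xi_j+CAJ^{-\gamma/2}\sqrt{\frac{\log(eT)}B}+\frac{C(H+A)}{\pi J}.\tag{19}
$$

**Theorem 4.1.** Fix $\ell$, and let $M_\ell$ be the number of $2^{-\ell}R$-cells. Then $M_0=1$ and $M_\ell\le(3\cdot2^\ell)^d$. Consider the event that scale $\ell$ is chosen, together with a fixed cell containing a minimizer of $f^{Q^{(j)}}$. By Lemma A.1, we may take

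$$
\pi=w_\ell/M_\ell,\qquad\xi_j=35\cdot2^{-\ell}LR\sqrt{d/B}.
$$

Inequality (18) holds almost surely for all $\ell$ at once, so $\Delta_j\to0$ almost surely. The fit is constant within each round, and hence $\Delta(Q_k)\to0$.

For the rate, put $v=J^{1/(d+1)}=J^{\gamma/2}$, so that $v\ge(T/3)^{1/(d+3)}$. Choose the largest $\ell\ge0$ with $3\cdot2^\ell\le v$, or $\ell=0$ if there is none. In both cases,

$$
2^{-\ell}\le6/v,\qquad M_\ell/J\le1/v,\qquad1/w_\ell\le C\log^2(eT).
$$

Substituting these into (19) gives the stated bound.

**Theorem 4.2.** We use the standard stochastic subgradient guarantee [18, Section 2.2]. For convex $L$-Lipschitz losses on a compact convex set of diameter at most $R$, the average of $b$ projected iterates with step size $R/(L\sqrt b)$ has expected excess loss at most $LR/\sqrt b$. Here subgradients are chosen with norm at most $L$, which is possible because each loss has a convex $L$-Lipschitz extension to $\mathbb R^d$.

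We may therefore take $\pi=1$ and $\xi_j=LR/(j\sqrt B)$. Almost sure convergence follows from (18). The rate follows from (19), since $\gamma=2$ and $J\asymp T^{1/3}$. ∎
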